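# The Growth Function for Partially Ordered Feature Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** When Boolean features test for substructures, every instance is a down-set of the substructure order. The VC-dimension of linear classifiers is known to be blind to this order. We ask how many different classifiers the order leaves, and we answer the question for every finite order and every sample size. Let $a(f)$ be the number of antichains that contain the feature $f$. For $m$ features and $n\ge m$ instances, the logarithm of the growth function equals $C=\sum_f\log\min\{a(f),n/m\}$, up to an error of $O(m\log(2+C/m))$. This gives its order of magnitude in all cases, and its leading constant whenever $C/m\to\infty$. In particular, Zuev's asymptotic count of threshold functions extends from the Boolean cube to all finite distributive lattices, including those on which Cover's bound is far too large. The same antichain counts determine the optimal online mistake bound up to a constant factor.

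**Key words:** capacity control, partially ordered features, growth function, threshold functions, antichains

## 1 Introduction

In this paper we count the linear classifiers that can be built from a partially ordered set of Boolean features. Suppose, for example, that a molecule is described by the fragments it contains. A molecule that contains a large fragment also contains all parts of that fragment, so most bit vectors never occur. Rückert [16] asked whether this redundancy lowers the capacity of linear classifiers. For worst case data he found that it does not: with $m$ features and a bias, the VC-dimension is $m+1$ under every order. Yet a total order leaves only $2^{m+1}$ classifiers, while unordered features admit $2^{(1+o(1))m^2}$.

Our main question is what happens between these extremes. Which property of the order decides how many labelings of a sample can be realized?

Sharp answers to questions of this kind are known for highly symmetric instance spaces. For the Boolean cube, Zuev [21] found the exponent $m^2$, Kahn, Komlós and Szemerédi [12] found the second term, and Xie [19] recently obtained the asymptotics of the count itself. Baldi and Vershynin [3] and Anthony [1] treated polynomial threshold functions. In all these cases the classical upper bound of Cover [7] is asymptotically attained in the logarithm. For an arbitrary subset $S$ of the $m$-cube, the best general estimates we know place the logarithm of the count between
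$$\tfrac1{16}\log^2|S|\qquad\text{and}\qquad 1+m\log(e|S|/m), \tag{1}$$
see [2]. For ordered features, each of these can be off by a power of $m$.

We show that the answer is a product with one factor per feature. The factor of $f$ is the number of antichains through $f$, capped at the number of examples per feature. No assumption on the order is needed. We then derive the optimal mistake bound up to constants and evaluate the formula for several kinds of features.

## 2 Background

We use the setting of [16]. Let $\mathcal F$ be a set of $m\ge1$ features with a partial order $R$, written $\preceq$. For $Y\subseteq\mathcal F$ put
$${\downarrow}Y=\{f: f\preceq g\text{ for some }g\in Y\},$$
and define ${\uparrow}Y$ dually. An *ideal* is a set $I$ with $I={\downarrow}I$. An *instance* is the indicator vector of an ideal, preceded by a bias coordinate $x_0=1$. We identify instances with ideals and write $\mathcal X_R\subseteq\{0,1\}^{m+1}$ for the set of all instances. If an application produces only some of these vectors, our upper bounds still apply.

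For $S\subseteq\mathcal X_R$, let $T(S)$ be the number of labelings $(\operatorname{sgn}w^Tx)_{x\in S}\in\{-1,1\}^S$ with $w\in\mathbb R^{m+1}$. The *growth function* is
$$\Pi_R(n):=\max\{T(S): S\subseteq\mathcal X_R,\ |S|\le n\}.$$
The class $\mathcal H_R$ of all linear classifiers on $\mathcal X_R$ has $T(\mathcal X_R)$ members. The *mistake bound* $M_R$ is the least number of mistakes that a deterministic online learner can guarantee on every sequence labeled by a member of $\mathcal H_R$. The symbol $\log$ denotes the binary logarithm.

An *antichain* is a set of pairwise incomparable features. The map $A\mapsto{\downarrow}A$ is a bijection from antichains to ideals. Our central quantity is
$$a(f):=\text{the number of antichains that contain }f.$$
Call a pair of instances an *$f$-edge* if they differ only in $f$. The $f$-edges are the pairs $({\downarrow}A\setminus\{f\},{\downarrow}A)$ for antichains $A\ni f$. Thus $a(f)$ counts the contexts in which $f$ can be switched on its own.

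Finally, $\omega(f)$ is the size of a largest antichain containing $f$. Subsets of antichains are antichains, so
$$\omega(f)\le1+\log a(f). \tag{2}$$

## 3 Capacity and Antichains

We first state the formula for the growth function. We then remove the limit on the sample size, which gives the number of classifiers and the mistake bound. The last part contains examples.

### 3.1 Sample-Dependent Capacity

Since the VC-dimension is $m+1$, we have $\Pi_R(n)=2^n$ for $n\le m+1$. The following theorem covers all larger samples.

**Theorem 1.** *Let $R$ be any partial order on $m$ features and let $n\ge m$. Put $\ell_f:=\log\min\{a(f),n/m\}$ and define*
$$C_R(n):=\sum_{f\in\mathcal F}\ell_f,\qquad \Gamma_R(n):=\sum_{f\in\mathcal F}\log(2+\ell_f).$$
*Then*
$$C_R(n)-17\,\Gamma_R(n)\ \le\ \log\Pi_R(n)\ \le\ C_R(n)+8\,\Gamma_R(n).$$

We defer the proof to the Appendix and have not optimized the constants. By concavity,
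$$m\le\Gamma_R(n)\le m\log(2+C_R(n)/m).$$
Together with $\log\Pi_R(n)\ge m$, this yields two statements that hold uniformly over all orders:
$$\log\Pi_R(n)=\Theta\big(m+C_R(n)\big),$$
$$\log\Pi_R(n)=(1+o(1))\,C_R(n)\quad\text{as }C_R(n)/m\to\infty.$$

So the usual estimate of $\log(n/m)$ bits per feature is right until the feature runs out of contexts. From then on it contributes $\log a(f)$ bits, however large the sample is.

This has a direct meaning for classifiers with zero training error. By Theorem 12.7 in [9], with probability $1-\delta$ all of them have true error
$$O\!\left(\frac{m+C_R(n)+\log(1/\delta)}{n}\right).$$
The logarithmic factor in the standard bound is thus replaced by the average of the $\ell_f$.

The two halves of the proof use different properties of $\mathcal X_R$. The upper bound uses its closure under union and intersection. Daykin's inequality [8] lets us connect the features by a tree whose edges are separated by few instances. Trees with few crossings are a familiar tool in range searching [6]; here we control the product of the crossing counts.

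The lower bound starts from Zuev's idea of counting subspaces spanned by instances. We produce these subspaces as zero sets of random linear forms modulo suitable primes. Reduction modulo 2 is used for related counts in [1, 3, 5], and divisibility of minors is used in [19]. In our argument the cost of reducing modulo primes is a single determinant. Stanley's volume formula [17] bounds this determinant by a number of linear extensions.

### 3.2 Sample-Independent Capacity

For $n\ge m2^m$ the cap is inactive and $\Pi_R(n)=|\mathcal H_R|$. We write $C_R=\sum_f\log a(f)$ and $\Gamma_R$ for the resulting values. Theorem 1 then reads
$$\log|\mathcal H_R|=\sum_{f\in\mathcal F}\log a(f)+O(\Gamma_R). \tag{3}$$

The error term has the right order at both extremes. For a total order, $C_R=0$, $\Gamma_R=m$ and $\log|\mathcal H_R|=m+1$. For the empty order, $C_R=m(m-1)$ and $\Gamma_R=m\log(m+1)$, so (3) contains Zuev's theorem. The finer results for this case [12, 19] give $\log|\mathcal H_R|=m^2-m\log m+O(m)$.

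The same sum governs online learning. For the empty order, the argument below is the one-weight-at-a-time construction of [20], used for mistake bounds in [15]. For general orders we run it in both directions.

**Theorem 2.** *For every partial order $R$,*
$$\max\{m,\ \tfrac12C_R-m\}\le M_R\le C_R+8\,\Gamma_R.$$
*In particular, $M_R=\Theta\big(m+\sum_f\log a(f)\big)$.*

*Proof.* The halving algorithm [14] makes at most $\log|\mathcal H_R|$ mistakes, so the upper bound follows from Theorem 1.

For the lower bound, list the features as $f_1,\dots,f_m$ in a way compatible with $R$. Let $a^-(f)$ and $a^+(f)$ count the antichains whose last, respectively first, member is $f$. Cutting an antichain at $f$ shows that $a(f)\le a^-(f)a^+(f)$.

An adversary sets $w_0=1$ and fixes $w_1,w_2,\dots$ in turn, keeping the weights linearly independent over $\mathbb Q$. In round $i$ it uses the $a^-(f_i)$ instances whose last feature is $f_i$. Their partial scores $\sum_{j<i}w_jx_j$ are distinct. They therefore divide the possible values of $w_i$ into $a^-(f_i)+1$ open intervals.

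The adversary repeatedly presents an instance that splits the remaining intervals as evenly as possible, and contradicts the prediction. This forces at least
$$\lfloor\log(a^-(f_i)+1)\rfloor\ge\max\{1,\log a^-(f_i)-1\}$$
mistakes. It then picks $w_i$ from the remaining interval. Later weights do not affect the labels already given. Hence $M_R\ge m$ and $M_R\ge\sum_f\log a^-(f)-m$.

The invertible linear map $x_f\mapsto x_0-x_f$ takes $\mathcal X_R$ to the instance space of the reversed order. So the same bound holds with $a^+$, and averaging the two completes the proof. ∎

### 3.3 Estimates for Particular Orders

We begin with two orders that look alike to the usual summaries. Take $s$ incomparable features and a chain of $s^2$ further features.

- If the chain lies above all $s$ features, then $C_R=s(s-1)$.
- If it lies above just one of them, every chain feature has $a(f)=2^{s-1}$, and $C_R\sim s^3$.

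The two orders have the same VC-dimension, the same width and the same number of features on each level. Both satisfy $\log|\mathcal X_R|\sim s$. Nevertheless, $\log|\mathcal H_R|$ and $M_R$ are of order $m$ for the first and of order $m^{3/2}$ for the second.

Next, encode each of $k$ numerical attributes by $l$ threshold tests. The order consists of $k$ disjoint chains, and $a(f)=(l+1)^{k-1}$. Therefore
$$\log|\mathcal H_R|\sim k(k-1)\,l\log(l+1)$$
whenever $k\ge2$ and $k+l\to\infty$.

Now consider the features "some component of the object has at least $i$ atoms of one kind and at least $j$ of another", for $1\le i,j\le k$. They form a $k\times k$ grid. The features incomparable to $(i,j)$ form two mutually incomparable rectangles, so
$$a(i,j)=\binom{i-1+k-j}{i-1}\binom{k-i+j-1}{j-1}.$$
Stirling's formula and (3) give
$$\log|\mathcal H_R|\sim2k^3\!\int_0^1\!\!\int_0^1\!\big[(u+v)\log(u+v)-u\log u-v\log v\big]\,du\,dv=\frac{8-2\log e}{3}\,k^3.$$
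The constant is about $1.705$. In comparison, (1) only places the value between roughly $k^2/4$ and $2k^3$.

For itemsets and strings, the full space $\mathcal X_R$ arises when an object may be a collection of itemsets or strings. Let $\operatorname{cp}(f)$ be the number of features comparable to $f$, including $f$. Restricting ideals to the remaining features shows that
$$\log|\mathcal X_R|-\operatorname{cp}(f)\le\log a(f)\le\log|\mathcal X_R|.$$

For the nonempty subsets of $k$ items, Kleitman [13] proved $\log|\mathcal X_R|\sim\binom{k}{\lfloor k/2\rfloor}$. Almost all itemsets have between $k/3$ and $2k/3$ items, and these satisfy $\operatorname{cp}(f)\le2^{1+2k/3}$. Hence
$$\log|\mathcal H_R|\sim4^k\sqrt{2/(\pi k)}.$$

Finally, take the nonempty strings of length at most $k$ over a fixed alphabet of $h\ge2$ letters, ordered by the substring relation. The longest strings form an antichain, so $\log|\mathcal X_R|\ge m/2$. Almost all strings have length at least $k/2$, and these satisfy $\operatorname{cp}(f)=O(k^2h^{k/2})=o(m)$. Thus $\log|\mathcal H_R|\sim m\log|\mathcal X_R|=\Theta(m^2)$, and the substring order saves at most a constant factor.

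## 4 Conclusion

Although the VC-dimension ignores the order on the features, the growth function and the mistake bound depend on it strongly. Both are controlled by the number of antichains through each feature. For the growth function this description holds at every sample size, and it is asymptotically exact once the number of bits per feature is large.

Some questions remain. We have determined the mistake bound only within an asymptotic factor of two when $C_R/m\to\infty$. We also have no formula for the second term in (3). Finally, it would be useful to have lower bounds for the smaller instance spaces that arise when each object must be a single connected graph of bounded size.

## 5 Appendix

### 5.1 Tools

We use four published facts.

- **(F1)** A finite arrangement of hyperplanes in a real affine space has at least as many regions as distinct nonempty intersections. The whole space counts as an intersection. This is due to Zuev; see Lemma 2.2 in [3].
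- **(F2)** $T(S)$ is at most the number of linearly independent subsets of $S$. Indeed, by the theorems of Zaslavsky and Whitney it equals the number of subsets containing no broken circuit [18].
- **(F3)** For families $\mathcal A,\mathcal B$ of subsets of a finite set, $|\mathcal A||\mathcal B|\le|\mathcal A\wedge\mathcal B||\mathcal A\vee\mathcal B|$. Here $\mathcal A\wedge\mathcal B$ and $\mathcal A\vee\mathcal B$ consist of the sets $A\cap B$ and $A\cup B$ with $A\in\mathcal A$, $B\in\mathcal B$ [8].
- **(F4)** The convex hull of the indicator vectors of the ideals has volume $\operatorname{le}(\mathcal F)/m!$ in $\mathbb R^m$. Here $\operatorname{le}(Y)$ is the number of linear extensions of the order induced on $Y$ [17].

Generate a linear extension of $Y$ by repeatedly removing a uniformly random minimal feature. When $f$ is removed, the candidates form an antichain containing $f$. So every linear extension has probability at least $\prod_{f\in Y}1/\omega(f)$, and
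$$\operatorname{le}(Y)\le\prod_{f\in Y}\omega(f). \tag{4}$$
The absolute determinant of $m+1$ instances is $m!$ times the volume of the simplex they span. By (F4) and (4),
$$|\det(x^{(0)},\dots,x^{(m)})|\le\prod_{f\in\mathcal F}\omega(f)\qquad\text{for all }x^{(0)},\dots,x^{(m)}\in\mathcal X_R. \tag{5}$$

### 5.2 Proof of the Upper Bound in Theorem 1

For nonempty $Y\subseteq\mathcal F$, let $a(Y)$ be the number of ideals of the order induced on $\mathcal F\setminus({\downarrow}Y\cup{\uparrow}Y)$. Then $a(\{f\})=a(f)$. Define
$$H(Y):={\downarrow}Y\cap{\uparrow}Y,\qquad b(Y):=a(Y)\,2^{-|H(Y)|}.$$

**Lemma 1.** *Let $Y$ be the disjoint union of nonempty sets $Y_1$ and $Y_0$. Let $N(Y_1,Y_0)$ be the number of ideals that contain $Y_1$ and avoid $Y_0$. Then*
$$b(Y)\,N(Y_1,Y_0)\le b(Y_1)\,b(Y_0).$$

*Proof.* We may assume $N:=N(Y_1,Y_0)>0$. Write $H,H_1,H_0$ for $H(Y),H(Y_1),H(Y_0)$. Every counted ideal contains $H_1$ and avoids $H_0$, so these are disjoint subsets of $H$. By the pigeonhole principle, there is a set $K\subseteq H$ such that the family $\mathcal B$ of counted ideals $I$ with $I\cap H=K$ satisfies
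$$|\mathcal B|\ge N\,2^{-(|H|-|H_1|-|H_0|)}.$$

Let $\mathcal A$ consist of the sets ${\downarrow}Y\cup J'$, where $J'$ is an ideal of $\mathcal F\setminus({\downarrow}Y\cup{\uparrow}Y)$. Nothing below a member of $J'$ lies in ${\uparrow}Y$, so these sets are ideals of $\mathcal F$. We have $|\mathcal A|=a(Y)$, and $J\cap{\uparrow}Y=H$ for all $J\in\mathcal A$.

Take $J\in\mathcal A$ and $I\in\mathcal B$. The ideal $J\cap I$ contains ${\downarrow}Y_1$ and meets ${\uparrow}Y_1$ in the fixed set $K\cap{\uparrow}Y_1$. It is therefore determined by its restriction to the other features, which gives $|\mathcal A\wedge\mathcal B|\le a(Y_1)$.

Likewise, $J\cup I$ contains ${\downarrow}Y_0$ and meets ${\uparrow}Y_0$ in the fixed set $H\cap{\uparrow}Y_0$. Hence $|\mathcal A\vee\mathcal B|\le a(Y_0)$. Now apply (F3). ∎

Let $d(f,g)$ be the number of ideals that contain exactly one of $f$ and $g$. It is at least 1 for $f\ne g$.

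**Lemma 2.** *On every nonempty $Y\subseteq\mathcal F$ there is a spanning tree $\mathcal T$ with*
$$d(\mathcal T):=\prod_{\{f,g\}\in\mathcal T}d(f,g)\le4^m\prod_{f\in Y}\omega(f)\,a(f).$$

*Proof.* Let $c_1=1$ and $c_k=\sum_{j=1}^{k-1}c_jc_{k-j}$. These are the Catalan numbers, so $c_k\le4^k$. Put $\gamma(Y):=c_{|Y|}\operatorname{le}(Y)$. By induction on $|Y|$ we construct a tree with
$$b(Y)\,d(\mathcal T)\le\gamma(Y)\prod_{f\in Y}b(\{f\}). \tag{6}$$
This is trivial for $|Y|=1$.

For $|Y|\ge2$, call $(Y_1,Y_0)$ a *split* if $Y_1$ is a nonempty proper ideal of the order induced on $Y$ and $Y_0=Y\setminus Y_1$. Cutting linear extensions after position $j$ shows that the splits with $|Y_1|=j$ satisfy $\sum\operatorname{le}(Y_1)\operatorname{le}(Y_0)=\operatorname{le}(Y)$. Consequently,
$$\sum_{\text{splits}}\gamma(Y_1)\gamma(Y_0)=\gamma(Y).$$
Let $s:=\sum_{\text{splits}}N(Y_1,Y_0)$. Comparing the two sums, we find a split with
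$$s\le\frac{\gamma(Y)}{\gamma(Y_1)\gamma(Y_0)}\,N(Y_1,Y_0).$$

Join the inductively constructed trees $\mathcal T_1$ on $Y_1$ and $\mathcal T_0$ on $Y_0$ by any edge $\{f,g\}$. Since $s$ counts all ideals that neither contain nor avoid $Y$, we have $d(f,g)\le s$. Lemma 1 gives
$$b(Y)\,d(\mathcal T)\le\gamma(Y)\cdot\frac{b(Y_1)d(\mathcal T_1)}{\gamma(Y_1)}\cdot\frac{b(Y_0)d(\mathcal T_0)}{\gamma(Y_0)},$$
and (6) follows. The lemma follows from (6), (4), $b(Y)\ge2^{-m}$ and $b(\{f\})=a(f)/2$. ∎

We now prove the upper bound. Neither side changes for $n\ge m2^m$, so we may assume that $\tau:=n/m$ lies in $[1,2^m]$. Let $Y:=\{f:a(f)\le\tau\}$ and $k:=|Y|$. Take the tree $\mathcal T$ of Lemma 2, with no edges if $Y$ is empty.

The linear forms $x_f-x_g$ for $\{f,g\}\in\mathcal T$ are independent. Complete them to a basis of the linear forms on $\mathbb R^{m+1}$ with at most $m-k+2$ additional forms.

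Let $|S|\le n$ and let $A\subseteq S$ be linearly independent. The matrix of values of the basis forms on $A$ has a nonzero minor of order $|A|$. A nonzero term of that minor assigns distinct forms to the members of $A$, such that no member is a zero of its form.

The form $x_f-x_g$ is nonzero on $d(f,g)$ instances. So there are at most $\prod(1+d(f,g))\le2^md(\mathcal T)$ possibilities for the part of $A$ assigned to tree edges. For the rest of $A$, the number of possibilities is at most
$$\sum_{i\le m-k+2}\binom ni\le\tau^{m-k+2}(1+1/\tau)^n\le\tau^{m-k}\,4^me^m.$$
By (F2) and Lemma 2,
$$T(S)\le(32e)^m\,\tau^{m-k}\prod_{f\in Y}a(f)\,\omega(f).$$
For $f\in Y$, inequality (2) gives $\omega(f)\le1+\ell_f$. Hence
$$\log T(S)\le C_R(n)+\Gamma_R(n)+7m\le C_R(n)+8\,\Gamma_R(n).\qquad∎$$

### 5.3 Proof of the Lower Bound in Theorem 1

For small samples, the determinant bound (5) is too weak. We therefore first add relations to the order until its antichains are small, while keeping enough of them through every feature.

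**Lemma 3.** *Let $t\ge1$ be an integer and put $t_f:=\min\{a(f),t\}$. There is a partial order $R'\supseteq R$ whose parameters satisfy, for all $f$,*
$$a'(f)\ge t_f\qquad\text{and}\qquad\omega'(f)\le2(2+\log t_f)^2.$$

*Proof.* Choose $R'\supseteq R$ maximal subject to $a'(f)\ge t_f$ for all $f$. If $t_f=a(f)$, then $\omega'(f)\le\omega(f)\le1+\log t_f$. For the other features it suffices to show that antichains of $R'$ have size at most $2\kappa^2$, where $\kappa:=1+\lceil\log t\rceil$. From here on, comparisons refer to $R'$.

Suppose that an antichain $A$ of maximum size has $|A|>2\kappa^2$. Call $f$ *narrow* if $\omega'(f)\le\kappa$. No member of $A$ is narrow. Each feature outside $A$ is either below some member of $A$ or above some member, but not both. We say that it is below or above $A$.

Among the narrow features below $A$, at most $\kappa$ are maximal. Each of these is incomparable to at most $\kappa-1$ members of $A$ and lies below all the others. The dual statement holds above $A$. Since $|A|-2\kappa(\kappa-1)\ge2$, there are distinct $u,v\in A$ that lie above every narrow feature below $A$, and below every narrow feature above $A$.

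Let $R''$ be the partial order generated by $R'$ and $u\prec v$. Its new relations have the form $g\prec g'$ with $g\preceq u$ and $v\preceq g'$. So an antichain of $R'$ survives in $R''$ if it avoids ${\downarrow}\{u\}$ or avoids ${\uparrow}\{v\}$. We check that $a''(f)\ge t_f$ for all $f$, which contradicts maximality.

Suppose $f$ is narrow. Then $f\prec v$ or $u\prec f$, so every antichain through $f$ survives.

Suppose $f$ is not narrow. As $2^{\kappa-1}\ge t$, it suffices to find a surviving antichain of size at least $\kappa$ through $f$. For $f\in A$, one of $A\setminus\{u\}$ and $A\setminus\{v\}$ will do. Otherwise assume by symmetry that $f$ is below $A$, and take an antichain $B\ni f$ with $|B|\ge\kappa+1$.

Let $B^+$ be the part of $B$ above $A$, and let $A^-:=A\cap{\downarrow}B^+$. The set $(A\setminus A^-)\cup B^+$ is an antichain, so $|A^-|\ge|B^+|$ by the choice of $A$. A member of $B\setminus B^+$ is not strictly above a member of $A^-$. Nor is it equal to or below one, since it would then be below a member of $B^+$. Hence $(B\setminus B^+)\cup A^-$ is an antichain through $f$ of size at least $\kappa+1$. It has no member above $A$, so it survives once $v$ is removed. ∎

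The next lemma says that a pairwise independent sample from an evenly spread set of vectors has almost full rank. The rescaling in the proof is the radial isotropic position of Barthe [4] and Forster [10]. We include the argument for completeness.

**Lemma 4.** *Let $v_1,\dots,v_N\in\mathbb R^k$ and $\rho:=N/k>0$. Suppose that every subspace $U$ contains $v_i$ for at most $\rho\dim U$ indices $i$. Let $Z$ be a random set of indices such that the events $i\in Z$ are pairwise independent and have probability $q>0$. Then*
$$\mathbf E\big[\operatorname{rank}\{v_i:i\in Z\}\big]\ge k\Big(1-\frac1{q\rho}\Big).$$

*Proof.* The hypothesis implies that the $v_i$ are nonzero and span $\mathbb R^k$. For $s\in\mathbb R^N$ let
$$Q(s):=\sum_ie^{s_i}v_iv_i^T,\qquad\phi(s):=\ln\det Q(s)-\frac1\rho\sum_is_i.$$

We claim that $\phi$ is bounded below. Relabel so that $s_1\ge\dots\ge s_N$, and choose a basis with indices $i_1<\dots<i_k$ greedily. The first $i_j-1$ vectors span a space of dimension $j-1$, so $i_j-1\le(j-1)\rho$. Therefore
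$$\sum_is_i=\sum_{j=1}^k\int_{(j-1)\rho}^{j\rho}s_{\lceil y\rceil}\,dy\le\rho\sum_{j=1}^ks_{i_j}.$$
The Cauchy–Binet formula now gives $\phi(s)\ge2\ln|\det(v_{i_1},\dots,v_{i_k})|$. There are finitely many bases, which proves the claim.

It follows that $\nabla\phi\to0$ along the minimizers of $\phi(s)+\varepsilon\|s\|^2$ as $\varepsilon\to0$. At these points put $u_i:=e^{s_i/2}Q(s)^{-1/2}v_i$. Then $\sum_iu_iu_i^T$ is the identity matrix, and
$$\|u_i\|^2=1/\rho+\partial_i\phi=1/\rho+o(1).$$

The matrix $G:=\sum_{i\in Z}u_iu_i^T$ has the rank in question. We have $\mathbf E[\operatorname{tr}G]=qk$. By pairwise independence,
$$\mathbf E[\operatorname{tr}G^2]\le q^2\sum_{i,j}(u_i^Tu_j)^2+q\sum_i\|u_i\|^4=q^2k+qk/\rho+o(1).$$
Since $\operatorname{tr}G\le(\operatorname{rank}G\cdot\operatorname{tr}G^2)^{1/2}$, the Cauchy–Schwarz inequality yields
$$(qk)^2\le\mathbf E[\operatorname{rank}G]\,\big(q^2k+qk/\rho+o(1)\big).$$
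In the limit, the expected rank is at least $k/(1+\frac1{q\rho})\ge k(1-\frac1{q\rho})$. ∎

A sample need not be evenly spread, so we cut it into layers that are. This is the principal partition of matroid theory [11].

Let $S\subseteq\mathcal X_R$ span $\mathbb R^{m+1}$, and put $V_0:=\{0\}$. As long as $V_{j-1}\ne\mathbb R^{m+1}$, choose a subspace $V_j\supsetneq V_{j-1}$ that maximizes
$$\rho_j:=\frac{|S_j|}{r_j},\qquad\text{where }S_j:=S\cap(V_j\setminus V_{j-1}),\quad r_j:=\dim V_j-\dim V_{j-1}.$$
Maximality implies $\rho_1\ge\rho_2\ge\dots\ge1$. It also implies that the images of $S_j$ in $V_j/V_{j-1}$, counted with multiplicity, satisfy the hypothesis of Lemma 4.

Define $\psi(\ell):=\ell-\log(2+\ell)$. On $[0,\infty)$ this function is increasing and 1-Lipschitz, and $\psi(0)=-1$.

**Lemma 5.** *Let $\Delta$ be the largest absolute determinant of $m+1$ members of $S$. Then*
$$\log T(S)\ge\sum_jr_j\,\psi(\log\rho_j)-2(m+1)-\log\Delta.$$

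*Proof.* Let $\mathcal L_j$ be the set of subspaces $L$ that are spanned by subsets of $S_j$ and satisfy $L\cap V_{j-1}=\{0\}$. It includes the zero subspace.

*Step 1: subspaces give labelings.* We show that
$$T(S)\ge\prod_j|\mathcal L_j|. \tag{7}$$
Each realizable labeling of $S\cap V_{j-1}$ is produced by a nonempty open set of linear forms on $V_{j-1}$. Choose such a form $w$ that does not vanish identically on any nonzero space $(L+L')\cap V_{j-1}$ with $L,L'\in\mathcal L_j$. This is possible because there are finitely many such spaces.

The extensions of $w$ to $V_j$ form an affine space $\mathcal W$. Each $x\in S_j$ defines a hyperplane of $\mathcal W$, and different regions of this arrangement give different labelings of $S_j$. For $L\in\mathcal L_j$, the extensions that vanish on $L$ form a nonempty intersection $\mathcal W_L$ of these hyperplanes, of codimension $\dim L$.

Suppose $\mathcal W_L=\mathcal W_{L'}$. Then $w$ vanishes on $(L+L')\cap V_{j-1}$, so that space is zero. Thus $L+L'\in\mathcal L_j$ and $\mathcal W_{L+L'}=\mathcal W_L$. Comparing codimensions gives $L=L'$. By (F1), $T(S\cap V_j)\ge T(S\cap V_{j-1})\,|\mathcal L_j|$, and (7) follows.

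*Step 2: random zero sets give subspaces.* Put $y_j:=\rho_j/(2+\log\rho_j)$, so that $\log y_j=\psi(\log\rho_j)$. Let $\mathcal J:=\{j:y_j\ge2\}$. For $j\in\mathcal J$, Bertrand's postulate provides a prime $p_j$ with $y_j/2<p_j\le y_j$. Draw $\xi_j$ uniformly from $\mathbb F_{p_j}^{m+1}$ and set
$$Z_j:=\{x\in S_j:\xi_j^Tx\equiv0\pmod{p_j}\}.$$
Two distinct instances are linearly independent over every field, because they are 0/1 vectors with first coordinate 1. So the events $x\in Z_j$ are pairwise independent and have probability $1/p_j$.

By any fixed rule, choose a maximal subset $A_j\subseteq Z_j$ that is linearly independent over $\mathbb R$ modulo $V_{j-1}$. Then choose a maximal subset $B_j\subseteq A_j$ that is linearly independent in $\mathbb F_{p_j}^{m+1}$. Lemma 4 gives
$$\mathbf E|A_j|\ge r_j(1-p_j/\rho_j). \tag{8}$$

The real span $L_j$ of $B_j$ belongs to $\mathcal L_j$. Fix a possible value $L$ of $L_j$, of dimension $k$. The group $L\cap\mathbb Z^{m+1}$ is generated by $k$ vectors, so its reduction $\bar L$ modulo $p_j$ has dimension at most $k$.

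Whenever $L_j=L$, the set $B_j$ supplies $k$ independent vectors of $\bar L$, all annihilated by $\xi_j$. So $\bar L$ has dimension $k$, and $\xi_j$ annihilates $\bar L$ on this event. As $\bar L$ depends only on $L$ and $p_j$, we get $\mathbf{Pr}[L_j=L]\le p_j^{-\dim L}$. The entropy of $L_j$ is at most $\log|\mathcal L_j|$, and therefore
$$\log|\mathcal L_j|\ge\mathbf E|B_j|\cdot\log p_j. \tag{9}$$

*Step 3: one determinant pays for all lost rank.* The union of the $A_j$ is linearly independent over $\mathbb R$. Complete it to a basis within $S$. Modulo a prime $p$, the matrix of this basis has corank at least $\sum_{j:p_j=p}|A_j\setminus B_j|$.

By the Smith normal form, a square integer matrix of corank $c$ modulo $p$ has determinant divisible by $p^c$. Our determinant is nonzero and at most $\Delta$ in absolute value. So for every outcome,
$$\sum_{j\in\mathcal J}|A_j\setminus B_j|\log p_j\le\log\Delta. \tag{10}$$

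Combining (7)–(10) gives
$$\log T(S)\ge\sum_{j\in\mathcal J}r_j\Big(1-\frac{p_j}{\rho_j}\Big)\log p_j-\log\Delta.$$
For $j\in\mathcal J$ we have
$$\log p_j\ge\psi(\log\rho_j)-1\qquad\text{and}\qquad\frac{p_j}{\rho_j}\log p_j\le\frac{\log\rho_j}{2+\log\rho_j}\le1.$$
For $j\notin\mathcal J$ we have $\psi(\log\rho_j)-2<0$. Since $\sum_jr_j=m+1$, the lemma follows. ∎

We now prove the lower bound. If $n<2m$, then $C_R(n)\le m\le\Gamma_R(n)$ and there is nothing to show. Otherwise apply Lemma 3 with $t:=\lfloor n/(2m)\rfloor\ge n/(4m)$. Then $\ell_f-2\le\log t_f\le\ell_f$, and
$$\Lambda:=\sum_f\log\omega'(f)\le m+2\,\Gamma_R(n).$$

For each $f$, select $t_f$ different $f$-edges of $\mathcal X_{R'}\subseteq\mathcal X_R$. Let $S$ be the set of all their endpoints. Then $|S|\le2mt\le n$. The span of $S$ contains the unit vector of every feature and a vector with $x_0=1$, so it is $\mathbb R^{m+1}$. Inequality (5) for $R'$ gives $\log\Delta\le\Lambda$.

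It remains to bound the densities $\rho_j$ from below. Write $\rho(x):=\rho_j$ for $x\in S_j$, so that $\sum_{x\in S}1/\rho(x)=m+1$. Let $\mu_f$ be the sum of $1/\rho(x)$ over the $2t_f$ endpoints of the selected $f$-edges.

If $x$ is an endpoint of an $f$-edge, then $f$ is maximal in the ideal $x$ or minimal in its complement. For fixed $x$, these features form two antichains of $R'$. Every antichain $A$ of $R'$ satisfies $\sum_{f\in A}1/\omega'(f)\le1$. Hence
$$\sum_f\frac{\mu_f}{\omega'(f)}\le2(m+1)\le4m.$$
By concavity,
$$\sum_f\log(1+\mu_f)\le\Lambda+\sum_f\log\Big(1+\frac{\mu_f}{\omega'(f)}\Big)\le\Lambda+m\log5. \tag{11}$$

For each $f$, some selected $f$-edge contributes at most $\mu_f/t_f$ to $\mu_f$. Both of its endpoints $x$ satisfy
$$\log\rho(x)\ge\log(t_f/\mu_f)\ge\ell_f-2-\log(1+\mu_f).$$

Fix any $z_0\in S$. Together with the differences along these $m$ edges, it forms a basis of $\mathbb R^{m+1}$. By multilinearity of the determinant, we can pick one endpoint $z_f$ of each edge so that $z_0$ and the $z_f$ form a basis.

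A basis has at most $\dim V_j$ members in $V_j$, and $\psi(\log\rho_j)$ is nonincreasing in $j$. Therefore
$$\begin{aligned}
\sum_jr_j\,\psi(\log\rho_j)&\ge\psi(\log\rho(z_0))+\sum_f\psi(\log\rho(z_f))\\
&\ge-1+\sum_f\big(\psi(\ell_f)-2-\log(1+\mu_f)\big),
\end{aligned}$$
where the second step uses that $\psi$ is increasing and 1-Lipschitz.

Finally, $\sum_f\psi(\ell_f)=C_R(n)-\Gamma_R(n)$. Lemma 5 and (11) now give
$$\begin{aligned}
\log T(S)&\ge C_R(n)-\Gamma_R(n)-2\Lambda-(4+\log5)m-3\\
&\ge C_R(n)-5\,\Gamma_R(n)-12m\\
&\ge C_R(n)-17\,\Gamma_R(n).\qquad∎
\end{aligned}$$
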